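\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of local convergence of the Levenberg--Marquardt method with Singular Scaling for nonzero residual problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filippozzi, Boos, Gon\c{c}alves and Baz\'an proved that, under an error bound on the gradient, the Levenberg--Marquardt method with Singular Scaling converges locally on least-squares problems with nonzero residual. The rate is linear or superlinear, and the rank of the Jacobian may be constant or diminishing. Their proof uses the generalized singular value decomposition and treats the four combinations separately. We give a short, self-contained proof in which two inner products replace the decomposition and one induction covers all cases. No hypothesis is added, the rates are the same, and the admissible residuals and the radii of convergence are at least as large.

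\medskip
\noindent\textbf{Keywords} Levenberg--Marquardt $\cdot$ singular scaling $\cdot$ error bound $\cdot$ nonzero residual
\end{abstract}

\section{Introduction}

This paper concerns the nonlinear least-squares problem
\[
\min_{x\in\R^n}\ \phi(x):=\tfrac12\|F(x)\|^2,
\]
where $F:\R^n\to\R^m$ has a continuous Jacobian $J$ and the norm is Euclidean. Given a matrix $L\in\R^{p\times n}$, the Levenberg--Marquardt method with Singular Scaling (LMMSS) of \cite{BGB}, with unit steps, reads
\begin{equation}\label{eq:iter}
(J_k^TJ_k+\lambda_kL^TL)\,d_k=-g_k,\qquad x_{k+1}=x_k+d_k.
\end{equation}
Here $J_k=J(x_k)$, $g_k=\nabla\phi(x_k)=J_k^TF(x_k)$ and $\lambda_k>0$. The classic method has $L=I$. A singular $L^TL$ arises, for instance, when $L$ is a discrete derivative chosen to favor smooth solutions. The question is whether, and how fast, the iterates approach the stationary set
\[
X^*=\{x\in\R^n \mid \nabla\phi(x)=0\}.
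\]
Its points need not be isolated, $F$ need not vanish there, and $J$ need not have full rank there.

The full-rank theory for small residuals is classical \cite{DS}. For zero residual and $L=I$, Yamashita and Fukushima \cite{YF} replaced the rank condition by an error bound; see also \cite{FY,Fischer}. Behling, Gon\c{c}alves and Santos \cite{BGS} treated nonzero residuals with $L=I$, and Boos, Gon\c{c}alves and Baz\'an \cite{BGB} treated singular scaling with zero residual.

Filippozzi, Boos, Gon\c{c}alves and Baz\'an \cite{FBGB} allowed both features at once. Their main result is the local convergence of \eqref{eq:iter}, stated in four parts \cite[Theorems 2--5]{FBGB} and reached through fifteen lemmas. We know of no other proof. The central difficulty is to show that $\|d_k\|=O(\dist(x_k,X^*))$. For diminishing rank, they take the generalized singular value decomposition (GSVD) of $(J_k,L)$, bound its nonorthogonal factor and the inverse of that factor, and follow three groups of generalized singular values by perturbation arguments.

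Our contribution is a proof that needs none of this spectral information. For any vector $w$, the direction $d_k$ is the sum of the regularized solution $u$ of the \emph{consistent} system $J_ku=J_kw$ and a remainder. Two inner products show that $\|J_ku\|\le\|J_kw\|$ and $\|Lu\|\le\|Lw\|$, whatever the rank of $J_k$ and the value of $\lambda_k$. The remainder is bounded by coercivity. A single induction then gives both the linear and the superlinear rate.

The overall plan, in which a bound on the step and an error bound yield a contraction, is that of \cite{YF,Fischer,BGS,FBGB}. Other borrowed ideas are credited where they occur, and no result of these papers is used without proof.

Section~\ref{sec:assump} lists the assumptions and Section~\ref{sec:aux} proves two estimates. Section~\ref{sec:local} proves local convergence and checks that the constants of \cite{FBGB} are recovered. Section~\ref{sec:ex} gives two examples on the scope of the results, and Section~\ref{sec:final} concludes.

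\section{Assumptions}\label{sec:assump}

Fix $x^*\in X^*$ and $\delta\in\,]0,1[$, and consider the closed balls $B=B(x^*,\delta)$ and $B'=B(x^*,\delta/2)$. Let $\bar x$ denote a point of the closed set $X^*$ nearest to $x$. If $x\in B'$, then $\bar x\in B$, because $\|\bar x-x^*\|\le2\|x-x^*\|$.

The four assumptions below come from \cite{FBGB} and are in force through Section~\ref{sec:local}. We keep the names of the constants to ease comparison.

\begin{assumption}[Uniform completeness]\label{a:comp}
There is $\gamma>0$ such that
\[
\|J(x)v\|^2+\|Lv\|^2\ge\gamma\|v\|^2\qquad\text{for all }x\in B\setminus X^*,\ v\in\R^n.
\]
\end{assumption}

\begin{assumption}\label{a:lip}
The Jacobian is Lipschitz on $B$ with constant $L_0>0$.
\end{assumption}

Let $L_2,\beta>0$ be bounds for $\|J\|$ and $\|F\|$ on $B$. Then $F$ and $\nabla\phi=J^TF$ are Lipschitz on $B$ with constants $L_2$ and $L_3=L_2^2+\beta L_0$. The linearization error of the gradient is
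\begin{align*}
E(x,y)&:=\nabla\phi(y)-\nabla\phi(x)-J(x)^TJ(x)(y-x)\\
&\phantom{:}=J(x)^T\big[F(y)-F(x)-J(x)(y-x)\big]+(J(y)-J(x))^TF(y).
\end{align*}
For $x,y\in B$ the bracket has norm at most $L_0\|y-x\|^2/2$, so
\begin{equation}\label{eq:L4}
\|E(x,y)\|\le L_4\|y-x\|^2+\|(J(y)-J(x))^TF(y)\|
\end{equation}
with $L_4=L_0L_2/2$. In what follows, $L_4$ may be any positive constant for which \eqref{eq:L4} holds on $B$.

\begin{assumption}[Error bound]\label{a:eb}
There is $\omega>0$ such that $\omega\dist(x,X^*)\le\|\nabla\phi(x)\|$ for all $x\in B$.
\end{assumption}

Since $\nabla\phi(\bar x)=0$, we have
\begin{equation}\label{eq:two}
\omega\dist(x,X^*)\le\|\nabla\phi(x)\|\le L_3\dist(x,X^*)\qquad\text{for all }x\in B'.
\end{equation}

\begin{assumption}\label{a:res}
There are $r\in[0,1]$ and $C\ge0$ such that
\[
\|J(x)^TF(z)\|\le C\|x-z\|^{1+r}\qquad\text{for all }x\in B,\ z\in X^*\cap B.
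\]
\end{assumption}

For $r>0$ this is Assumption 4 of \cite{FBGB}. For $r=0$ it is the inequality in their Assumption 3. In that case we also write $\sigma$ for $C$, and the theorems say how small $\sigma$ must be.

\section{Auxiliary Results}\label{sec:aux}

The first lemma is a statement of linear algebra. Its part (a) replaces the GSVD analysis.

\begin{lemma}\label{lem:step}
Let $A\in\R^{m\times n}$ satisfy $\|Av\|^2+\|Lv\|^2\ge\gamma\|v\|^2$ for all $v$. Let $\lambda>0$ and $g\in\R^n$. Then $M=A^TA+\lambda L^TL$ is positive definite, and $d=-M^{-1}g$ obeys the following bounds.
\begin{itemize}
\item[(a)] For every $w\in\R^n$,
\[
\|d\|\le\sqrt{\frac{\|A\|^2+\|L\|^2}{\gamma}}\;\|w\|+\frac{\|g+A^TAw\|}{\gamma\min\{1,\lambda\}}.
\]
\item[(b)] If $g$ is in the range of $A^T$ and the positive singular values of $A$ are at least $s>0$, then
\[
\|d\|\le\sqrt{1+\frac{\|L\|^2}{\gamma}}\;\frac{\|g\|}{s^2}.
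\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $M\succeq\min\{1,\lambda\}(A^TA+L^TL)\succeq\gamma\min\{1,\lambda\}I$.

(a) Put $u=M^{-1}A^TAw$. Then $d=u-M^{-1}(g+A^TAw)$, so it remains to bound $u$. With $v=w-u$, the definition of $u$ reads $A^TAv=\lambda L^TLu$. Taking inner products with $u$ and with $v$ gives
\[
\langle Au,Av\rangle=\lambda\|Lu\|^2\ge0,\qquad \lambda\langle Lu,Lv\rangle=\|Av\|^2\ge0.
\]
As $w=u+v$, it follows that $\|Au\|\le\|Aw\|$ and $\|Lu\|\le\|Lw\|$. Hence
\[
\gamma\|u\|^2\le\|Au\|^2+\|Lu\|^2\le(\|A\|^2+\|L\|^2)\|w\|^2.
\]

(b) Write $d=d_R+d_N$, with $d_N$ in the null space of $A$ and $d_R$ orthogonal to that space. Since $g^Td_N=0$,
\[
s^2\|d_R\|^2\le d^TMd=-g^Td_R,\qquad \lambda\langle Ld_N,Ld\rangle=d_N^TMd=0.
\]
The first relation gives $\|d_R\|\le\|g\|/s^2$. The second gives $\|Ld_R\|^2=\|Ld\|^2+\|Ld_N\|^2\ge\gamma\|d_N\|^2$. Therefore $\|d\|^2=\|d_R\|^2+\|d_N\|^2\le(1+\|L\|^2/\gamma)\|g\|^2/s^4$.
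\end{proof}

\begin{remark}
The splitting in (a), for $w=\bar x_k-x_k$, appears in the proof of \cite[Lemma 6]{FBGB}, where both terms are estimated through the GSVD. The inequality $\|Lu\|\le\|Lw\|$ is familiar from Tikhonov regularization with exact data \cite{EHN}. Bounding the two seminorms separately and then using completeness is done for zero residual in \cite[Lemma 3.1]{BGB}.

Part (b) condenses the argument of \cite[Lemma 5]{FBGB}, and it is needed only to reproduce the constant obtained there. Indeed, (a) with $w=-(A^TA)^+g$ already gives (b) with a different square root in front.
\end{remark}

The second lemma is a form of the linearization estimates used in \cite{BGS,FBGB}.

\begin{lemma}\label{lem:lin}
For $x,y\in B$ and $z\in X^*\cap B$,
\[
\|E(x,y)\|\le L_4\|y-x\|^2+L_0L_2\|y-x\|\,\|y-z\|+C\|x-z\|^{1+r}+C\|y-z\|^{1+r}.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:L4}, write
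\[
(J(y)-J(x))^TF(y)=(J(y)-J(x))^T(F(y)-F(z))-J(x)^TF(z)+J(y)^TF(z),
\]
and apply Assumptions~\ref{a:lip} and~\ref{a:res}.
\end{proof}

\section{Local convergence}\label{sec:local}

Write $t_k=\dist(x_k,X^*)$. If an iterate lies in $X^*$, the method stops, and we regard the sequence as constant from then on. The next lemma reduces convergence to two inequalities, which the subsections then verify.

\begin{lemma}\label{lem:conv}
Let $c>0$ and $\mu,\nu\ge0$ be such that
\begin{equation}\label{eq:hyp}
0<\lambda_k\le\mu t_k+\nu t_k^r\quad\text{and}\quad\|d_k\|\le ct_k\qquad\text{whenever }x_k\in B'\setminus X^*.
\end{equation}
Define
\[
P=L_4c^2+L_0L_2c(1+c)+\mu c\|L\|^2,\qquad Q=\big(1+(1+c)^{1+r}\big)C+\nu c\|L\|^2.
\]
Let $\eta\in\,]0,1[$, with $\eta>Q/\omega$ if $r=0$, and set
\begin{equation}\label{eq:eps}
\varepsilon=\min\left\{\frac{\delta/2}{1+\frac{c}{1-\eta}},\ \varepsilon_1\right\},\qquad
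\varepsilon_1=\begin{cases}(\eta\omega-Q)/P&\text{if }r=0,\\[2pt] \big(\eta\omega/(P+Q)\big)^{1/r}&\text{if }r>0.\end{cases}
\end{equation}
If $x_0\in B(x^*,\varepsilon)$, then the iterates are well defined, stay in $B'$ and converge to a point of $X^*\cap B'$. Moreover, for all $k$,
\begin{equation}\label{eq:rates}
t_{k+1}\le\eta\,t_k\qquad\text{and}\qquad t_{k+1}\le\frac{P+Q}{\omega}\,t_k^{1+r}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\varepsilon\le\varepsilon_1$ and $\varepsilon<1$, we have $P\varepsilon+Q\varepsilon^r\le\eta\omega$. We show by induction that
\begin{equation}\label{eq:inv}
t_k\le\varepsilon\qquad\text{and}\qquad\|x_k-x^*\|+\frac{ct_k}{1-\eta}\le\frac\delta2.
\end{equation}
For $k=0$ this follows from $t_0\le\|x_0-x^*\|\le\varepsilon$.

Assume \eqref{eq:inv} for some $k$. We may suppose $t_k>0$, since otherwise the sequence has stopped. Then $x_k\in B'\setminus X^*$, so $d_k$ is well defined by Lemma~\ref{lem:step}. From $\|d_k\|\le ct_k$ we get $x_{k+1}\in B'$ and $\|x_{k+1}-\bar x_k\|\le(1+c)t_k$. By \eqref{eq:iter},
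\[
g_{k+1}=E(x_k,x_{k+1})-\lambda_kL^TLd_k.
\]
Bound the first term by Lemma~\ref{lem:lin} with $z=\bar x_k$, and the second by \eqref{eq:hyp}. With the error bound, this gives
\[
\omega t_{k+1}\le\|g_{k+1}\|\le(Pt_k+Qt_k^r)\,t_k.
\]
As $t_k\le\varepsilon<1$, both inequalities in \eqref{eq:rates} follow. In particular $t_{k+1}\le\varepsilon$, and
\[
\|x_{k+1}-x^*\|+\frac{ct_{k+1}}{1-\eta}\le\|x_k-x^*\|+ct_k+\frac{c\eta t_k}{1-\eta}=\|x_k-x^*\|+\frac{ct_k}{1-\eta}\le\frac\delta2.
\]
This completes the induction. Finally, $\sum_k\|x_{k+1}-x_k\|\le ct_0/(1-\eta)$, so the iterates converge. The limit lies in $X^*\cap B'$ because $t_k\to0$ and both sets are closed.
\end{proof}

\subsection{Constant Rank}

Suppose that $J$ has constant rank $q\ge1$ on $B$. Its $q$th singular value is then positive and continuous on $B$, so it has a minimum $s>0$.

\begin{theorem}\label{thm:const}
Let Assumptions~\ref{a:comp}--\ref{a:res} hold, let $J$ have constant rank $q\ge1$ on $B$, and let
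\[
\lambda_k=\|g_k\|,\qquad c\ge\sqrt{1+\frac{\|L\|^2}{\gamma}}\;\frac{L_3}{s^2}.
\]
If $r=0$, assume $\sigma<\omega/(2+c)$. Take $\eta$ and $\varepsilon$ as in Lemma~\ref{lem:conv}, with $(\mu,\nu)=(L_3,0)$.

Then, for every $x_0\in B(x^*,\varepsilon)$, the sequence $\{x_k\}$ converges to a point of $X^*\cap B(x^*,\delta/2)$ and \eqref{eq:rates} holds. Thus $\dist(x_k,X^*)\to0$ linearly if $r=0$, and superlinearly, with order at least $1+r$, if $r>0$.
\end{theorem}

\begin{proof}
Let $x_k\in B'\setminus X^*$. By \eqref{eq:two}, $0<\lambda_k=\|g_k\|\le L_3t_k$. Lemma~\ref{lem:step}(b) with $A=J_k$ then gives $\|d_k\|\le ct_k$. If $r=0$, then $Q=(2+c)\sigma<\omega$, so an admissible $\eta$ exists. Apply Lemma~\ref{lem:conv}.
\end{proof}

\begin{remark}\label{rem:const}
Theorem~\ref{thm:const} contains \cite[Theorems 2 and 3]{FBGB}. Let $s_*$ be the smallest positive singular value of $J(x^*)$. Those theorems use
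\[
c_1=\sqrt{1+\|L\|^2/\gamma}\;\kappa L_3/s_*^2,\qquad\kappa>1,
\]
where $\delta$ has been reduced, in the proof of \cite[Lemma 5]{FBGB}, so that $s^2\ge s_*^2/\kappa$. We may therefore take $c=c_1$, which gives the same threshold for $\sigma$ and the same range for $\eta$. The radii in \cite{FBGB} are those of \eqref{eq:eps} with the term $L_0L_2c(1+c)$ of $P$ increased to $L_0L_2(2+c)(1+c)$. Hence they do not exceed ours.
\end{remark}

\subsection{Diminishing Rank}

Here nothing is assumed about the rank of $J$. Put $a=\sqrt{(L_2^2+\|L\|^2)/\gamma}$.

\begin{theorem}\label{thm:dim}
Let Assumptions~\ref{a:comp}--\ref{a:res} hold, and consider either of the following settings.
\begin{itemize}
\item[(a)] Let $r>0$, $\Gamma=\max\{1,\max_B\|\nabla\phi\|^r\}$, $(\mu,\nu)=(0,L_3^r)$ and
\[
\lambda_k=\|g_k\|^r,\qquad c\ge a+\frac{\Gamma(L_4+C)}{\gamma\omega^r}.
\]
\item[(b)] Let $r=0$, $\theta\ge1$, $(\mu,\nu)=(\theta L_4,\theta\sigma)$ and
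\[
L_4t_k+\sigma\le\lambda_k\le\theta(L_4t_k+\sigma),\qquad c\ge a+\frac{\max\{1,L_4\delta+\sigma\}}{\gamma},
\]
and assume $\sigma<\omega/\big(2+(1+\theta\|L\|^2)c\big)$.
\end{itemize}
Take $\eta$ and $\varepsilon$ as in Lemma~\ref{lem:conv}. Then, for every $x_0\in B(x^*,\varepsilon)$, the sequence $\{x_k\}$ converges to a point of $X^*\cap B(x^*,\delta/2)$ and \eqref{eq:rates} holds. Thus $\dist(x_k,X^*)\to0$ superlinearly, with order at least $1+r$, in (a), and linearly in (b).
\end{theorem}

\begin{proof}
Let $x_k\in B'\setminus X^*$ and $w=\bar x_k-x_k$, so that $g_k+J_k^TJ_kw=-E(x_k,\bar x_k)$. Lemma~\ref{lem:step}(a), together with Lemma~\ref{lem:lin} for $y=z=\bar x_k$, gives
\[
\|d_k\|\le\Big(a+\frac{\rho_k}{\gamma}\Big)t_k,\qquad\text{where }\ \rho_k=\frac{L_4t_k+Ct_k^r}{\min\{1,\lambda_k\}}.
\]

In (a), \eqref{eq:two} gives $\omega^rt_k^r\le\lambda_k\le L_3^rt_k^r$. Since $t_k\le t_k^r$ and $\min\{1,\lambda_k\}\ge\lambda_k/\Gamma$, we get $\rho_k\le\Gamma(L_4+C)/\omega^r$.

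In (b), $\rho_k\le1$ if $\lambda_k\le1$, and $\rho_k\le L_4\delta+\sigma$ otherwise. Also $Q=(2+(1+\theta\|L\|^2)c)\sigma<\omega$, so an admissible $\eta$ exists.

In both settings \eqref{eq:hyp} holds, and Lemma~\ref{lem:conv} applies.
\end{proof}

\begin{remark}
Part (a) contains \cite[Theorem 4]{FBGB}. The proof of \cite[Lemma 6(a)]{FBGB} takes $\delta$ so small that the parameter is below $1$, which makes $\Gamma=1$. Their constant $c_1$ is our lower bound for $c$ with a factor greater than $1$ in place of $\Gamma$, so $c=c_1$ is admissible.

Part (b) contains \cite[Theorem 5]{FBGB}. That theorem assumes in addition $\theta\sigma<s_*^2$, and works with
\[
\bar\delta=\min\Big\{\delta,\frac{s_*^2-\theta\sigma}{\theta L_4}\Big\},\qquad c_1=a+\frac{\max\{\kappa,s_*^2/\theta\}}{\gamma},\qquad\kappa>1.
\]
Since $L_4\bar\delta+\sigma\le s_*^2/\theta$, we may apply (b) with $\bar\delta$ in place of $\delta$ and $c=c_1$. The threshold for $\sigma$ printed in \cite[Lemma 14]{FBGB} has denominator $(3+\theta\|L\|^2)c_1$. It is at least as restrictive as ours, because completeness gives $c_1\ge a\ge1$.

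In both parts the range of $\eta$ is that of \cite{FBGB}, and the radii compare as in Remark~\ref{rem:const}.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

The first example shows that Theorem~\ref{thm:dim}(b) is strictly more general than its counterpart. The second explains why the additional, global statement of \cite{FBGB} is not reproved here.

\begin{example}
For $x=(x_1,x_2)\in\R^2$, let $F(x)=(x_1,\frac14\cos x_2,\frac14\sin x_2)^T$ and $L=[\,0\ \ 1\,]$. Then
\[
\nabla\phi(x)=(x_1,0)^T,\qquad X^*=\{x\mid x_1=0\},\qquad J(x)^TJ(x)=\operatorname{diag}(1,\tfrac1{16}),
\]
and we may take $\omega=\gamma=L_2=1$ and $L_4=\frac18$. For $z\in X^*$ we have $\|J(x)^TF(z)\|=\frac1{16}|\sin(x_2-z_2)|$. So Assumption~\ref{a:res} holds only for $r=0$, and the best constant is $\sigma=\frac1{16}$. Theorem~\ref{thm:dim}(b) applies with $\theta=2$ and $c=1+\sqrt2$, since $2+3c<16$. Theorem 5 of \cite{FBGB} does not apply, since $\sigma=s_*^2$.
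\end{example}

\begin{example}
Algorithm 1 of \cite{FBGB} accepts the full step if $\|\nabla\phi(x_k+d_k)\|\le\vartheta\|g_k\|$, and otherwise performs Armijo backtracking from step size $1$. Its safeguard leaves the direction unchanged when $L=I$. Theorem 6 there states that all limit points are stationary, in particular for constant $\lambda_k>0$. Take $n=1$, $L=1$, $\lambda_k=1$, $\vartheta=\frac12$ and
\[
F(x)=(f(x),1)^T,\qquad f(x)=\tfrac52-2x+9x^2-\tfrac{21}4x^3.
\]
Then $f(0)=\frac52$, $f'(0)=-2$, $f(1)=\frac{17}4$ and $f'(1)=\frac14$. Hence $\phi'(0)=-5$ and $\phi'(1)=\frac{17}{16}$, and the directions at $0$ and $1$ are $1$ and $-1$.

The step from $0$ to $1$ passes the gradient test. The step from $1$ to $0$ fails it, but passes the Armijo test for every Armijo constant in $]0,1[$, because $\phi(0)-\phi(1)=-\frac{189}{32}<-\frac{17}{16}$. Starting from $0$, the algorithm thus cycles between two nonstationary points. The global statement needs a further hypothesis or a stricter acceptance test. The local theorems are unaffected.
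\end{example}

\section{Final remarks}\label{sec:final}

The four local convergence theorems of \cite{FBGB}, with their constants, follow from Lemmas~\ref{lem:step}--\ref{lem:conv}. The singularity of $L^TL$ matters only in Lemma~\ref{lem:step}. The proof uses neither second derivatives of $F$, nor the conditions $m\ge n$ and $\operatorname{rank}L=p$, nor the bound $\theta\sigma<s_*^2$.

The same estimates give a rate for the iterates themselves, as in \cite{FY} for zero residual. If $\hat x$ is the limit, summing the steps gives $t_k\le\|x_k-\hat x\|\le ct_k/(1-\eta)$. For $r>0$, it then follows from \eqref{eq:rates} that $x_k\to\hat x$ with order at least $1+r$.

As in \cite{FBGB}, the parameter rule of Theorem~\ref{thm:dim}(b) involves $\sigma$ and $\dist(x_k,X^*)$, which are usually unknown. We have not addressed how to choose $\lambda_k$ adaptively in that case.

\begin{thebibliography}{9}

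\bibitem{BGS}
R.~Behling, D.~S. Gon\c{c}alves and S.~A. Santos.
Local convergence analysis of the Levenberg--Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition.
\emph{J. Optim. Theory Appl.}, 183(3):1099--1122, 2019.

\bibitem{BGB}
E.~Boos, D.~S. Gon\c{c}alves and F.~S.~V. Baz\'an.
Levenberg--Marquardt method with singular scaling and applications.
\emph{Appl. Math. Comput.}, 474:128688, 2024. Numbering as in arXiv:2305.07755.

\bibitem{DS}
J.~E. Dennis Jr. and R.~B. Schnabel.
\emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}.
SIAM, Philadelphia, 1996.

\bibitem{EHN}
H.~W. Engl, M.~Hanke and A.~Neubauer.
\emph{Regularization of Inverse Problems}.
Kluwer, Dordrecht, 1996.

\bibitem{FY}
J.~Fan and Y.~Yuan.
On the quadratic convergence of the Levenberg--Marquardt method without nonsingularity assumption.
\emph{Computing}, 74(1):23--39, 2005.

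\bibitem{FBGB}
R.~Filippozzi, E.~Boos, D.~S. Gon\c{c}alves and F.~S.~V. Baz\'an.
Convergence analysis of Levenberg--Marquardt method with Singular Scaling for nonzero residual nonlinear least-squares problems.
arXiv:2408.10370, 2024.

\bibitem{Fischer}
A.~Fischer.
Local behavior of an iterative framework for generalized equations with nonisolated solutions.
\emph{Math. Program.}, 94(1):91--124, 2002.

\bibitem{YF}
N.~Yamashita and M.~Fukushima.
On the rate of convergence of the Levenberg--Marquardt method.
In \emph{Topics in Numerical Analysis}, pages 239--249. Springer, 2001.

\end{thebibliography}
\end{document}
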